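\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bit}{\{0,1\}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\Value}{\mathsf{Value}}
\newcommand{\Far}{\mathsf{Far}}
\newcommand{\Duel}{\mathsf{Duel}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

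\title{\textbf{Learning Mixed States Can Be Hard When Every Quantum Game Is Easy: A Classical Oracle Separation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hiroka and Hsieh proved that efficiently generatable pure states can be learned with a $\mathbf{PP}$ oracle, and asked whether unitary complexity characterizes the hardness of learning mixed states. Two reasons for that hardness are known: a learner may have to search for a classical witness, and it may have to break quantum cryptography. We show that, relative to a classical oracle, learning remains hard after both obstacles are removed.

Relative to our oracle, one quantum polynomial-time algorithm plays every efficiently verifiable interactive quantum game optimally, up to any inverse-polynomial error. Thus the Uhlmann and Helstrom problems are easy at that error, and EFI pairs do not exist. Moreover $\mathbf{P}=\mathbf{NP}=\mathbf{QMA}=\mathbf{QIP}$. Efficiently generatable pure states are learnable in the worst case, and efficiently generatable mixed states are learnable on average over every samplable prior. Nevertheless, an efficiently generatable family of mixed states with $n$-bit keys requires circuits of size $2^{\Omega(n)}$ to learn in the worst case. This holds for every classical representation of the hypothesis, even if the learner can also make classical queries to an arbitrary function. Consequently, no relativizing proof reduces worst-case learning of mixed states to any combination of such games.
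\end{abstract}

\section{Introduction}

The complexity of learning classical programs is governed by $\mathbf{NP}$ and by cryptography. Proper PAC learning of all efficient programs is possible exactly when $\mathbf{NP}$ is easy~\cite{BEHW87,PV88}. Learning samplable distributions~\cite{KMRRSS94} lies in the polynomial hierarchy~\cite{HHM25}, and it is hard on average exactly when one-way functions exist~\cite{HN23}. In particular, if $\mathbf{P}=\mathbf{NP}$, then all these tasks are easy in the worst case.

In quantum state learning, an efficient algorithm maps a key $x$ to a state $\rho_x$. The learner receives copies of $\rho_x$ and must describe a nearby state. Polynomially many copies contain enough information~\cite{CL21,BO21}, so the difficulty is computational. Hiroka and Hsieh~\cite{HH24} gave a worst-case learner for pure states that uses a $\mathbf{PP}$ oracle. For mixed states, they showed that EFI pairs~\cite{BCQ23} imply hardness, and they asked for a characterization in terms of unitary complexity~\cite{BEMPQY23}. Cojocaru and Lewis~\cite{CL26} have since derived EFI pairs from a strong form of \emph{average-case} hardness. This paper concerns the worst case.

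There is a natural candidate for the characterization. A proper learner must be able to find a classical witness, because $\rho_x$ can be the bit indicating whether $x$ satisfies a formula. It must also be able to distinguish two distant states given by circuits. This is the Helstrom problem, a close relative of the Uhlmann transformation problem, which is the central problem of~\cite{BEMPQY23}. One might hope that these abilities suffice.
\begin{center}
\emph{If witness search and the Uhlmann and Helstrom problems are easy,\\ can every efficiently generatable family of mixed states be learned?}
\end{center}
Each of these tasks is a \emph{game}: an efficient verifier interacts with a player and decides whether the player has won. The same is true of attacks on falsifiable cryptographic assumptions. This suggests a broader question.
\begin{center}
\emph{If mixed states are hard to learn, must some efficiently verifiable game be hard to win?}
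\end{center}

\subsection{Our Results}

We answer both questions negatively relative to a classical oracle $\cO$, which all quantum algorithms may query in superposition. The formal statement is Theorem~\ref{thm:main}, and Table~\ref{table} gives a summary.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Task, relative to $\cO$} & \textbf{Upper Bound} & \textbf{Lower Bound}\\
\midrule
Playing a game $G$ within $\eta$ of optimally & $\poly(|G|,1/\eta)$ & \\
Learning pure states, worst case & $\poly(n)$ & \\
Learning states of rank $r\le 2^n$, worst case & $\poly(n,r)$ & $r^{\Omega(1)}$\\
Learning mixed states, average failure $\delta\ge 2^{-n}$ & $\poly(n,1/\delta)$ & $(1/\delta)^{\Omega(1)}$\\
Learning mixed states, worst case & & $2^{\Omega(n)}$\\
\bottomrule
\end{tabular}
\caption{Running times at constant accuracy. The learning upper bounds hold for every efficiently generatable family. Each lower bound holds for some such family.}
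\label{table}
\end{table}

\begin{enumerate}
\item In Section~\ref{sec:oracle}, we construct $\cO$ and a universal player. Given any quantum verifier with $\cO$-gates, with any number of rounds, the player wins with nearly the best probability available to an unbounded strategy. This probability can also be approximated in deterministic polynomial time. Hence $\mathbf{P}^{\cO}=\mathbf{QIP}^{\cO}$, the Uhlmann and Helstrom problems are easy at inverse-polynomial error, and there are no EFI pairs, even with classical auxiliary input.

\item In Section~\ref{sec:easy}, we deduce by standard arguments that, relative to $\cO$, pure and polynomial-rank families are properly learnable in the worst case. Arbitrary efficiently generatable families are properly learnable on average.

\item In Section~\ref{sec:hard}, we prove that a family of $5n$-qubit mixed states with $n$-bit keys is exponentially hard to learn relative to the same oracle. For large $n$ and $n\le S\le 2^{n/200}$, every circuit of size $S$ has nearly the same output distribution on $\rho_x$ as on the maximally mixed state, for an $S^{-51}$ fraction of the keys. The circuit may be non-uniform, and it may make classical queries to any function, such as a $\mathbf{PP}^{\cO}$-complete language.
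\end{enumerate}

It follows that no relativizing argument reduces worst-case learning of mixed states to $\mathbf{QMA}$ together with the Uhlmann and Helstrom problems at inverse-polynomial error. Nor can such an argument obtain EFI pairs from exponential worst-case hardness of improper learning, even with $\mathbf{P}=\mathbf{QIP}$ as an extra hypothesis.

These are statements about oracles. The equality $\mathbf{QIP}=\mathbf{PSPACE}$~\cite{JJUW11} does not relativize, so for games with three or more messages a non-relativizing technique is available. We know of no such technique for the problems in our first question.

\subsection{Technical Overview}

\paragraph{\emph{Why One Hard Key Is Not Enough.}}
Recovering a random key is a game, so the oracle must supply a decoder that works for most keys. Finding a key on which this decoder fails is another game. One can then sample such keys, decode most of them, and repeat. The hard keys must survive any constant number of these repetitions.

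We therefore use nested random sets $H_0\supseteq H_1\supseteq\cdots$ of \emph{records}. A record consists of a key and a description of its state. Level $j$ of the oracle plays games of size at most $s_j$, where $s_{j+1}=s_j^2$. It knows the records outside $H_j$, and $H_j$ is a $1/\poly(s_j)$ fraction of $H_{j-1}$. The lower levels do not know which part of $H_{j-1}$ is $H_j$.

\paragraph{\emph{Playing with a Small Patch.}}
Level $j$ cannot simply ignore $H_j$, since a game may depend heavily on a particular hidden record. For each game we select a \emph{patch} $Q\subseteq H_j$ of polynomial size. We store a strategy that would be optimal if $Q$ were the entire hidden set. The recent unitary synthesis theorem~\cite{OpenAI26} lets us store it as a Boolean table.

The patch is grown by two moves. A \emph{repair} adds records that change a query the verifier is likely to make. An \emph{improvement} adds a few records that raise the optimal winning probability. The procedure is \emph{stable}: deleting unselected records does not change the selection. Conditioned on the execution so far, the remaining records are therefore a product sample conditioned on a decreasing event. Harris's inequality and a sample compression bound then show that repairs are rare. Between two repairs there are few improvements, because a probability cannot exceed one. The failure probability is small enough for a union bound over all games. Stability is also exactly the property that the next level requires.

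\paragraph{\emph{Why Mixed States Stay Hidden.}}
Delete a small random part $Z$ of the hidden set. By stability, a learner running on the maximally mixed state hardly notices. The resulting oracle is independent of $Z$. A random state of large rank looks maximally mixed to any measurement chosen independently of it. So the learner makes nearly the same queries when it is given a state from $Z$, and again it does not notice the deletion. Rank is essential here: for a pure state, a fixed measurement already produces a classical string that identifies the record.

\subsection{More on Related Works}

\paragraph{On Quantum Cryptography.}
Quantum cryptography can exist relative to oracles that collapse classical-input complexity classes~\cite{Kre21,KQST23,Cak26}. In those worlds learning is hard because cryptography exists. Chen, Morimae, and Yamakawa~\cite{CMY26} construct worlds without one-way puzzles or EFI pairs in which hard classical problems remain. Our oracle removes both kinds of hardness at once. Mantri~\cite{Man26} separates EFI pairs from one-way puzzles using communication complexity. Lombardi, Ma, and Wright~\cite{LMW24} use mixtures of random phase states, as we do, for a one-query lower bound. Their bound does not extend to polynomially many superposition queries to an arbitrary function~\cite{OpenAI26}, and EFI pairs can be broken with a $\mathbf{PSPACE}$ oracle~\cite{HOZ26}; see also~\cite{KT26}. Our lower bound must therefore use the structure of $\cO$.

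\paragraph{On Classical Learning Theory and Oracle Constructions.}
Revealing more of a random oracle to longer queries is an idea from Impagliazzo's relativized Heuristica~\cite{Imp11}, which Hirahara and Nanashima applied to learning~\cite{HN21}. There $\mathbf{NP}$ stays hard in the worst case, whereas our oracle must answer every instance. Correcting a reference oracle on likely queries appears in~\cite{AC17,CMY26}. Random restrictions of quantum verifiers are studied in~\cite{AIK22,AB24}. In place of a switching lemma we use stable sample compression, and Lemma~\ref{lem:compression} adapts an argument of Bousquet, Hanneke, Moran, and Zhivotovskiy~\cite{BHMZ20}.

\paragraph{More on Quantum Learning.}
Average-case hardness of learning has been related to one-way state generators for pure states~\cite{HH24,FGSY25}, and to one-way puzzles for distributions~\cite{HHM25}. Our worst-case learner follows~\cite{HH24} in measuring first and then processing classical data. It combines classical shadows~\cite{HKP20} with pairwise comparison of hypotheses, as in~\cite{Yat85,HHM25}.

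\subsection{Future Directions}

\paragraph{Decide the unrelativized question.}
Do efficient algorithms for $\mathbf{QMA}$ and the Uhlmann problem imply worst-case learning of mixed states? A positive answer needs a non-relativizing proof.

\paragraph{Allow stronger learners.}
Our lower bound does not cover quantum advice or superposition queries to $\mathbf{PP}^{\cO}$. We leave both open.

\section{Preliminaries}

\subsection{Notations}
We write $\TD$ for trace distance, $\SD$ for statistical distance, and QPT for quantum polynomial time. Circuits use the gates $H,T,T^\dagger,\mathrm{CNOT}$ and oracle gates $\ket{e,b}\mapsto\ket{e,b\oplus\cO(e)}$. The \emph{size} of a circuit is its description length, in an encoding where this also bounds the numbers of qubits and gates. The word ``first'' refers to an order fixed in advance.

The \emph{query distribution} of a run is obtained by choosing an oracle gate uniformly, running until just before that gate, and measuring the string $e$. If there is no oracle gate, it is a fixed string.

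\begin{lemma}[Hybrid Argument~\cite{BBBV97}]\label{lem:bbbv}
Consider a computation with at most $s$ oracle gates and arbitrary operations between them. Suppose its query distribution with oracle $\cO$ gives mass $\beta$ to the strings where $\cO$ and $\cO'$ differ. Then at every time its states with $\cO$ and with $\cO'$ are within trace distance $2s\sqrt\beta$.
\end{lemma}

\subsection{Quantum Games and Unitary Synthesis}

\begin{definition}[Game]
A game $G$ is an oracle circuit, called the verifier, whose qubits start in $\ket0$. At designated times it hands a message register to a player, who acts on that register and a private memory and returns the register. Finally the verifier measures a qubit to decide whether to accept. We write $\val(G^{\cO},\sigma)$ for the acceptance probability of a strategy $\sigma$, and $\opt(G^{\cO})$ for its maximum over all strategies, with no computational restriction.
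\end{definition}

Let $|G|\le s$. After purification, the dimension of the player's memory grows by a factor of at most $4^s$ per round. Hence there is an optimal strategy consisting of at most $s$ unitaries on at most $3s^2$ qubits; see~\cite{GW07}.

In the Helstrom game, the verifier sends one of two states at random and the player guesses which. The optimum is $(1+\TD)/2$. In the Uhlmann game, the verifier prepares a bipartite pure state, hands over one part, and then projects onto a second bipartite pure state.

\begin{theorem}[Unitary Synthesis~\cite{OpenAI26}]\label{thm:synthesis}
There are oracle circuits $C_q$, generated from $q$ in time $\poly(q)$, such that for every $q$-qubit unitary $U$ there is a Boolean oracle $f$ for which the channel of $C_q^f$ differs from that of $U$ by at most $1/2$ in diamond norm.
\end{theorem}

We need smaller error. We include the reduction for completeness; it follows the method of iterated approximation in~\cite{Ros24}.

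\begin{lemma}\label{lem:synthesis}
Theorem~\ref{thm:synthesis} holds with any error $\eta>0$, with circuits generated in time $\poly(q,1/\eta)$.
\end{lemma}
\begin{proof}
Let $V$ be the isometry computed by $C_q^f$ before its work register is discarded. For a density matrix $\tau$ with purification $\ket\tau$, define the work-register vector $y(\tau)=(\bra\tau U^\dagger\otimes I)V\ket\tau$. It is linear in $\tau$, and the diamond norm bound gives $\|y(\tau)\|^2\ge3/4$. Let $g$ be the normalization of the shortest vector in this compact convex set. Then $\mathrm{Re}\langle g,y(\tau)\rangle\ge\sqrt3/2$ for all $\tau$. So the contraction $M=(I\otimes\bra g)V$ satisfies $\|U-M\|^2\le2-\sqrt3<(3/5)^2$.

Every contraction is the average of two unitaries. Starting from $U$ at the empty string, we can therefore choose unitaries $U_w$ and approximations $M_w$ with $U_w-M_w=\frac3{10}(U_{w0}+U_{w1})$. Then
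\[
\Big\|U-\sum_{|w|<d}(3/10)^{|w|}M_w\Big\|\le(3/5)^d ,
\]
and the coefficients sum to at most $5/2$. Let the new oracle contain, for each $w$, the function $f_w$ and a table for preparing $g_w$ to exponential precision~\cite{Aar16}. One circuit then block-encodes $M_w$ controlled on $w$. A linear combination followed by robust oblivious amplitude amplification~\cite{BCCKS15} implements $U$ with error $O((3/5)^d)$. Take $d=O(\log(1/\eta))$.
\end{proof}

\subsection{Random Sets and Stable Functions}

Let $\Omega$ be a countable set with positive weights $\nu$. We write $X\sim\Poi(\lambda)$ if $X$ contains each $z\in\Omega$ independently with probability $1-e^{-\lambda\nu(z)}\le\lambda\nu(z)$. Parameters add under unions of independent sets. We use three elementary facts.
\begin{description}
\item[Splitting.] Let $X=X'\cup Y$, where $X'\sim\Poi((1-p)\lambda)$ and $Y\sim\Poi(p\lambda)$ are independent. Given $X$, different elements are split independently, and for $z\in X$,
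\begin{equation}\label{eq:split}
\Pr[z\notin X'\mid X]\le p\le\Pr[z\in Y\mid X].
\end{equation}
Indeed, with $a=\lambda\nu(z)$ these probabilities are $\frac{e^{pa}-1}{e^a-1}$ and $\frac{1-e^{-pa}}{1-e^{-a}}$.
\item[Exponential moments.] If $Y$ contains each $z$ independently with probability at most $\pi(z)$, and $0\le g\le1$, then
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_{z\in Y}g(z)\Big)\le\exp\Big(2\sum_z\pi(z)g(z)\Big).
\end{equation}
\item[Harris's inequality~\cite{Har60}.] Under independent inclusion, conditioning on a decreasing event cannot raise the probability of an increasing event.
\end{description}

\begin{definition}[Stability]
A selector of size $k$ is a map $\kappa$ on subsets of $\Omega$ such that $\kappa(X)\subseteq X$, $|\kappa(X)|\le k$, and
\[
\kappa(X)\subseteq X'\subseteq X\quad\Longrightarrow\quad\kappa(X')=\kappa(X).
\]
A function of $X$ is $k$-stable if it is determined by $\kappa(X)$ for some selector of size $k$.
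\end{definition}

If $\Phi$ is $k$-stable with selector $\kappa$ and $R$ is fixed, then $X\mapsto\Phi(R\cup X)$ is $k$-stable with selector $X\mapsto\kappa(R\cup X)\setminus R$. We call this operation \emph{fixing $R$}.

\section{Model of Quantum State Learning}\label{sec:model}

A family $\{\rho_x\}_{x\in\bit^{\ell(n)}}$, with $\ell$ a polynomial, is \emph{efficiently generatable} if a QPT algorithm outputs $\rho_x$ on input $(1^n,x)$. Relative to an oracle, generators, samplers, and learners all have access to it. We use the model of~\cite{HH24}.

\begin{definition}[Learning]
A proper $(\epsilon,\delta)$-learner receives copies of $\rho_x$ and outputs a key $y$ with $\TD(\rho_x,\rho_y)\le\epsilon$, except with probability $\delta$. In the worst case, this must hold for every $x$. On average over a prior, the probability also includes the choice of $x$. An improper learner instead outputs a string $h$ representing a state $\xi_h$ with $\TD(\rho_x,\xi_h)\le\epsilon$.
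\end{definition}

\begin{remark}
Our lower bound allows any map $h\mapsto\xi_h$, which may be inefficient and may depend on the oracle. It also allows the learner \emph{classical queries} to any function $F:\bit^*\to\bit$, meaning that the input of each $F$-gate is measured first. We write $\cA^{\cO,F}$ for such a circuit.
\end{remark}

\begin{theorem}[Main Theorem]\label{thm:main}
There is a classical oracle $\cO$ relative to which the following hold.
\begin{enumerate}
\item Given a game $G$ and $\eta>0$, a deterministic algorithm approximates $\opt(G^{\cO})$ within $\eta$, and a quantum algorithm wins with probability at least $\opt(G^{\cO})-\eta$. Both run in time $\poly(|G|,1/\eta)$.
\item Every efficiently generatable family of rank at most $r$ has a proper worst-case $(\epsilon,\delta)$-learner with time $\poly(n,r,1/\epsilon,\log(1/\delta))$. Every efficiently generatable family has a proper average-case $(\epsilon,\delta)$-learner with time $\poly(n,1/\epsilon,1/\delta)$, for every QPT-samplable prior.
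\item Some efficiently generatable family with $n$-bit keys has, for all sufficiently large $n$, no worst-case $(1/3,1/2)$-learner of size at most $2^{n/200}$. This includes improper, non-uniform learners with classical queries to an arbitrary function.
\end{enumerate}
\end{theorem}

We construct a random oracle. The first item holds with probability at least $1/2$ (Theorem~\ref{thm:games}) and implies the second (Theorem~\ref{thm:easy}). The third holds with probability $1$ (Corollary~\ref{cor:hard}). Together these prove Theorem~\ref{thm:main}.

\section{Playing Quantum Games with a Classical Oracle}\label{sec:oracle}

\begin{theorem}\label{thm:games}
There are a deterministic algorithm $\Value$ and a quantum algorithm $\Play$ that satisfy the first item of Theorem~\ref{thm:main} with probability at least $1/2$ over the oracle constructed below.
\end{theorem}

Each level of the oracle comes from the following lemma, which we prove in Section~\ref{sec:patch}.

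\begin{lemma}[Patching]\label{lem:patch}
Let $s\ge2^{10}$ be an integer, $p=s^{-25}$, and $0<\lambda\le1$. Let $\Omega$ be finite with $\nu(\Omega)\le2^{s+1}$. Let $W$ map subsets of $\Omega$ to oracles on strings of length at most $s$, with every bit of $W$ being $s^4$-stable. Let $G$ be a game of size at most $s$. Draw $R\sim\Poi((1-p)\lambda)$ and $H\sim\Poi(p\lambda)$ independently. For $Q\subseteq\Omega$, put
\[
v(Q)=\opt(G^{W(R\cup Q)}),
\]
and let $\sigma_Q$ be an optimal strategy chosen as a function of $R\cup Q$.

There is a selector $\kappa_G$ of size $s^8$, depending on $R$ and on auxiliary randomness but not on $H$, such that with probability at least $1-5\cdot2^{-s^2}$ the set $Q=\kappa_G(H)$ satisfies
\[
|v(Q)-v(H)|\le\frac1{2s}
\qquad\text{and}\qquad
\val(G^{W(R\cup H)},\sigma_Q)\ge v(H)-\frac3{4s}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:games}]
We first fix notation and define the oracle.
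\begin{description}
\item[Notations:]\leavevmode
\begin{itemize}
\item A \emph{record} with parameter $n\ge1$ is a pair $z=(x,f)$, where $x\in\bit^n$ is its key and $f:\bit^{5n}\times\bit^n\to\bit$. Let $\Omega_n$ be the set of these records, and $\Omega=\bigcup_n\Omega_n$. Put $\nu(z)=2^n/|\Omega_n|$ on $\Omega_n$, so the records with a given key have total weight $1$.
\item Put $s_1=2^{10}$, $s_{j+1}=s_j^2$, $\lambda_0=1$, and $\lambda_j=\lambda_{j-1}s_j^{-25}$. Then $\lambda_j\ge s_j^{-50}$.
\item Draw independent sets $R_j\sim\Poi(\lambda_{j-1}-\lambda_j)$ for $j\ge1$, and put $H_j=\bigcup_{i>j}R_i$. Thus $H_j\sim\Poi(\lambda_j)$ and $H_{j-1}=R_j\cup H_j$.
\end{itemize}
\item[Description of $\cO$:]\leavevmode
\begin{itemize}
\item The \emph{base} is $\cO(0,x,u,a)=f_x(u,a)$. Here $f_x$ is the function in the first record of $H_0$ with key $x$, or the zero function if there is no such record.
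\item \emph{Level $j$} has a Boolean table for each game $G$ of size at most $s_j$. It occupies strings $(1,j,G,w)$, padded to a length that exceeds $s_j$ and is polynomial in $s_j$.
\item All other strings have value $0$.
\end{itemize}
\end{description}

We define the tables inductively. Let $\cD_j$ consist of $R_1,\dots,R_j$ and the auxiliary randomness of levels $1,\dots,j$. It will be independent of $(R_i)_{i>j}$. We maintain the following invariant.
\begin{quote}
$(*)$ The data $\cD_j$ determine a map $W_j$, defined on all sets of records, such that $W_j(H_j)$ is the base together with levels $1,\dots,j$. Every bit of $W_j$ is $s_{j+1}^4$-stable.
\end{quote}
For $j=0$, each bit is $1$-stable: select the first record with the relevant key.

For $j\ge1$, let $s=s_j$ and condition on $\cD_{j-1}$. A game of size at most $s$ cannot query level $j$ or any higher level. The bits it can query depend only on records with parameter at most $s$, whose total weight is less than $2^{s+1}$. Apply Lemma~\ref{lem:patch} on these records, with $W=W_{j-1}$, $\lambda=\lambda_{j-1}$, $R=R_j$, and $H=H_j$.

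For an arbitrary set $X$, let $W_j(X)$ consist of $W_{j-1}(R_j\cup X)$ and the following table for each $G$. Put $Q=\kappa_G(X)$, ignoring records with parameter above $s$. The table stores $v(Q)$ to precision $1/(2s)$. It also stores the Boolean oracles from Lemma~\ref{lem:synthesis} for the unitaries of $\sigma_Q$, each with error $1/(4s^2)$.

The old bits remain stable, by fixing $R_j$. Given $\cD_j$, each new bit is determined by $\kappa_G(X)$, a selector of size $s^8=s_{j+1}^4$. This proves $(*)$. Note that $(*)$ holds for every outcome of the randomness.

The probability that the conclusion of Lemma~\ref{lem:patch} fails for some level and some game is at most
\[
\sum_{j\ge1}2^{s_j+1}\cdot5\cdot2^{-s_j^2}<\frac12 .
\]
Suppose it never fails. Given $G$ and $\eta$, take the least $j$ with $s_j\ge\max\{|G|,1/\eta\}$. This $s_j$ is polynomial in $|G|$ and $1/\eta$. The algorithm $\Value$ reads the stored number. The algorithm $\Play$ runs the synthesis circuits on the stored tables. Each has error at most $1/s_j\le\eta$.
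\end{proof}

\subsection{Algorithm for Finding a Patch}\label{sec:patch}

To prove Lemma~\ref{lem:patch}, we need to know that a small fresh sample rarely changes a selection made from a large sample. Say that $Y$ \emph{disturbs} $X$ if $\kappa(X\cup Y)\not\subseteq X$.

\begin{lemma}\label{lem:compression}
Let $\kappa$ be a selector of size $k$, and let $Y,Y_1,\dots,Y_b$ be independent, identically distributed random sets. Put $R=\bigcup_iY_i$ and $\gamma(X)=\Pr_Y[Y\text{ disturbs }X]$. Then for $\theta>0$,
\[
\Pr_R[\gamma(R)>\theta]\le3k\exp\big(-\tfrac\theta2\lfloor b/3k\rfloor\big).
\]
\end{lemma}
\begin{proof}
Form $3k$ disjoint groups of $\lfloor b/3k\rfloor$ indices. Let $R_g$ be the union of the $Y_i$ with $i$ outside group $g$. An element of $R$ is missing from $R_g$ for at most one $g$. Hence $I=\{g:\kappa(R)\subseteq R_g\}$ has at least $2k$ members. If $g\in I$ and $i$ is in group $g$, then $\kappa(R_g\cup Y_i)=\kappa(R)$, so $Y_i$ does not disturb $R_g$.

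Suppose $Y$ disturbs $R$. For all but at most $k$ groups, $\kappa(R\cup Y)\subseteq R_g\cup Y$. For these groups $\kappa(R_g\cup Y)=\kappa(R\cup Y)$, so $Y$ disturbs $R_g$. They include at least half of $I$. Averaging over $Y$ shows that some $g\in I$ has $\gamma(R_g)\ge\gamma(R)/2$.

Thus $\gamma(R)>\theta$ implies that, for some $g$, we have $\gamma(R_g)>\theta/2$ although no sample in group $g$ disturbs $R_g$. Those samples are independent of $R_g$. A union bound over $g$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
We describe the selector and then analyze it in five steps.
\begin{description}
\item[Notations:]\leavevmode
\begin{itemize}
\item Put $\alpha=1/(4s)$ and $\beta=1/(64s^4)$, so that $2s\sqrt\beta=\alpha$.
\item Let $\kappa_e^0$ be a selector of size $s^4$ for bit $e$ of $W$. Put $\kappa_e(X)=\kappa_e^0(R\cup X)\setminus R$.
\item Let $w_Q$ be the query distribution when $\sigma_Q$ plays $G^{W(R\cup Q)}$.
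\item For every $Q\subseteq\Omega$, independently draw a list $L_Q$ of $s^7$ samples from $w_Q$. These lists are the auxiliary randomness.
\end{itemize}
\item[Description of $\kappa_G(H)$:] Start with $Q=\emptyset$ and perform at most $8s^3$ rounds of the following form. Then output $Q$.
\begin{enumerate}
\item \emph{Repair.} If some $e\in L_Q$ has $\kappa_e(H)\not\subseteq Q$, take the first such $e$ and add $\kappa_e(H)$ to $Q$.
\item \emph{Improve.} Otherwise, if some $P\subseteq H$ with $|P|\le s^2$ has $v(Q\cup P)>v(Q)+\alpha$, add the first such $P$ to $Q$.
\item \emph{Halt.} If neither move applies, stop.
\end{enumerate}
\end{description}
Write $Q_i$ for the set after $i$ rounds. Each round that does not halt strictly enlarges $Q$, so no list is used twice.

\paragraph{Step 1: The map is a selector.}
The output is a subset of $H$ of size at most $8s^3\cdot s^4\le s^8$. We claim that, for fixed $R$ and lists,
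\begin{equation}\label{eq:history}
Q_i\subseteq H'\subseteq H\quad\Longrightarrow\quad\text{the first $i$ rounds on $H'$ and on $H$ coincide.}
\end{equation}
Use induction on the rounds. Every string $e$ inspected in these rounds, including one that triggers a repair, has $\kappa_e(H)\subseteq Q_i$. Hence $\kappa_e(H')=\kappa_e(H)$, and the repair decisions agree. An improving set chosen from $H$ lies in $Q_i\subseteq H'$, so it is also the first one in $H'$. If $H$ contains no improving set, neither does $H'$. This proves~\eqref{eq:history}. Applied to the whole execution, it shows that $\kappa_G$ is a selector.

\paragraph{Step 2: Small patches are calm.}
Let $Y\sim\Poi(p\lambda)$ be fresh. Given $R$, call $Q$ \emph{calm} if every string $e$ of length at most $s$ satisfies
\[
\Pr_Y[\kappa_e(Q\cup Y)\not\subseteq Q]\le\theta,\qquad\text{where }\theta=\frac1{16s^{10}}.
\]
For fixed $Q$ and $e$, this event says that $Y$ disturbs $R$ under the selector $X\mapsto\kappa_e^0(X\cup Q)\setminus Q$. The set $R$ is distributed as a union of $s^{25}-1$ independent copies of $Y$. By Lemma~\ref{lem:compression}, the inequality fails with probability at most $3s^4\exp(-s^{11}/128)\le2^{-s^{10}}$ over $R$.

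The set $H$ is independent of $R$, and the expected number of its subsets of size at most $s^8$ is at most $3\cdot2^{(s+1)s^8}$. There are fewer than $2^{s+1}$ strings $e$. So, except with probability $2^{-s^2}$, all these subsets are calm.

\paragraph{Step 3: The procedure halts.}
Fix $R$. Condition on a history of $i$ non-halting rounds, including the lists used, that ends at a calm set $Q$. By~\eqref{eq:history}, the resulting condition on $H$ is that $Q\subseteq H$ and that $H\setminus Q$ belongs to a decreasing family.

For $H\supseteq Q$, the event $\kappa_e(H)\subseteq Q$ is decreasing in $H\setminus Q$, by stability. Its complement is increasing. Harris's inequality gives
\[
\Pr[\kappa_e(H)\not\subseteq Q\mid R,\text{history}]\le\Pr_Y[\kappa_e(Q\cup Y)\not\subseteq Q]\le\theta .
\]
The list $L_Q$ is fresh, so the next round is a repair with conditional probability at most $s^7\theta$. A union bound over sets of $s^2$ rounds shows that the probability of at least $s^2$ repairs starting from calm sets is at most
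\[
(8s^3\cdot s^7\theta)^{s^2}=2^{-s^2}.
\]
Since $0\le v\le1$, there are fewer than $4s$ improvements in a row. With fewer than $s^2$ repairs there are fewer than $5s^3$ non-halting rounds. So, outside the two exceptional events above, the procedure reaches \emph{Halt}.

\paragraph{Step 4: The chosen strategy works with the true oracle.}
Fix $R$ and $H$. In any round, suppose $w_Q$ gives mass more than $\beta$ to the strings where $W(R\cup Q)$ and $W(R\cup H)$ differ. Every such string has $\kappa_e(H)\not\subseteq Q$. The fresh list misses all of them with probability at most $\exp(-\beta s^7)$. Summing over rounds gives $8s^3\exp(-s^3/64)\le2^{-s^2}$. Outside this event, the mass is at most $\beta$ at \emph{Halt}, and Lemma~\ref{lem:bbbv} yields
\begin{equation}\label{eq:sound}
\val(G^{W(R\cup H)},\sigma_Q)\ge v(Q)-\alpha .
\end{equation}

\paragraph{Step 5: No strategy is much better.}
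Condition on $X=R\cup H$. This determines $\sigma_H$ and $w_H$. For $z\in X$, put
\[
\omega(z)=\Pr_{e\sim w_H}[z\in\kappa_e^0(X)],\qquad\text{so that}\quad\sum_z\omega(z)\le s^4 .
\]
Call $z$ \emph{heavy} if $\omega(z)>\tau$, where $\tau=\beta/s^2$, and \emph{light} otherwise. There are at most $s^4/\tau$ heavy elements, and $ps^4/\tau\le1/2$. By~\eqref{eq:split}, elements of $X$ are absent from $R$ independently, each with probability at most $p$.

Let $P$ be the set of heavy elements of $X\setminus R$. It has more than $s^2$ elements with probability at most $(ps^4/\tau)^{s^2}\le2^{-s^2}$. By~\eqref{eq:mgf} applied to $\omega/\tau$, the light elements of $X\setminus R$ have total weight above $\beta$ with probability at most $\exp(1-s^2)\le2^{-s^2}$.

Suppose neither event occurs. For any $Q\subseteq H$, the oracles $W(X)$ and $W(R\cup Q\cup P)$ can differ at $e$ only if $\kappa_e^0(X)$ contains a light element of $X\setminus R$. Such strings have $w_H$-mass at most $\beta$. Lemma~\ref{lem:bbbv}, applied to $\sigma_H$, gives $v(Q\cup P)\ge v(H)-\alpha$. At \emph{Halt}, the set $P\subseteq H$ is not an improvement, so
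\begin{equation}\label{eq:complete}
v(Q)\ge v(H)-2\alpha .
\end{equation}
The left side of~\eqref{eq:sound} is at most $v(H)$. Hence~\eqref{eq:sound} and~\eqref{eq:complete} imply both conclusions. We excluded five events, each of probability at most $2^{-s^2}$.
\end{proof}

\section{Quantum State Learning Algorithms from Games}\label{sec:easy}

\begin{theorem}\label{thm:easy}
Every oracle satisfying the first item of Theorem~\ref{thm:main} also satisfies the second.
\end{theorem}

\begin{proof}
All algorithms below have access to the oracle. Applying $\Value$ to witness verification gives $\mathbf P=\mathbf{NP}$. Applying it to the Helstrom game gives a deterministic polynomial-time predicate $\Far(y,y')$ that is true if $\TD(\rho_y,\rho_{y'})\ge\epsilon$ and false if $\TD(\rho_y,\rho_{y'})<\epsilon/2$.

\paragraph{Average-case learning.}
Consider the verifier that samples $x$ from the prior, sends $\rho_x^{\otimes t}$, receives a classical key $y$, and accepts unless $\Far(x,y)$. By~\cite{CL21,BO21}, for some $t=\poly(n,1/\epsilon,\log(1/\delta))$ an unbounded player finds a key within trace distance $\epsilon/3$, except with probability $\delta/2$. So $\Play$ with error $\delta/2$ is the required learner.

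\paragraph{Worst-case learning at rank $r$.}
Measuring a state $\rho$ in a random Clifford basis gives an unbiased estimator of $\Tr(\Pi\rho)$ with variance at most $3\Tr(\Pi^2)$, for every Hermitian $\Pi$~\cite{HKP20}. Let $P_y$ be the distribution of bases and outcomes from $O(r/\epsilon^2)$ copies of $\rho_y$. The positive eigenspace of $\rho_y-\rho_{y'}$ has dimension at most $r$. Taking $\Pi$ to be its projector, Chebyshev's inequality gives
\[
\TD(\rho_y,\rho_{y'})\ge\epsilon/2\quad\Longrightarrow\quad\SD(P_y,P_{y'})\ge1/2 .
\]
For such a pair, $\Play$ gives an efficient test whose acceptance probabilities on $P_y$ and $P_{y'}$ differ by at least $0.4$.

The learner collects data $d$ consisting of $N$ samples from $P_x$. Let $\Duel(y,y',d)$ run this test on $d$ and on $N$ fresh samples from each of $P_y$ and $P_{y'}$. It outputs the key whose acceptance frequency is closer to that of $d$. If $x\in\{y,y'\}$ and $\TD(\rho_y,\rho_{y'})\ge\epsilon/2$, it outputs $x$ except with probability $2^{-\Omega(N)}$.

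Take $N=O(\ell(n)+\log(1/\delta))$. By Markov's inequality and a union bound, the following holds with probability at least $1-\delta$ over $d$. For every $y$ with $\TD(\rho_x,\rho_y)\ge\epsilon/2$, both $\Duel(x,y,d)$ and $\Duel(y,x,d)$ output $x$ with probability at least $0.99$. Fix such data.

For a key $y$, let $G_{y,d}$ be the game in which the player sends a classical key $y'$ and wins if $\Far(y,y')$ holds and $\Duel(y,y',d)$ outputs $y'$. Its optimum is at most $0.01$ when $y=x$. Its optimum is at least $0.99$ when $\TD(\rho_x,\rho_y)\ge\epsilon$, since the player can send $x$. The learner searches for a key $y$ on which $\Value$, with error $0.1$, reports less than $1/2$ for $G_{y,d}$. This is an $\mathbf{NP}$ search problem. It has the solution $x$, and every solution is within trace distance $\epsilon$ of $\rho_x$.
\end{proof}

\section{Hardness of Learning Mixed States}\label{sec:hard}

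For $f:\bit^{5n}\times\bit^n\to\bit$, define
\[
\ket{\phi_{f,a}}=2^{-5n/2}\sum_{u\in\bit^{5n}}(-1)^{f(u,a)}\ket u,
\qquad
\rho[f]=2^{-n}\sum_{a\in\bit^n}\ket{\phi_{f,a}}\bra{\phi_{f,a}} .
\]
The hard family is $\rho_x=\rho[f_x]$ for $x\in\bit^n$. It is generated with one query to the base of $\cO$. For a record $z=(x,f)$ we write $\rho[z]=\rho[f]$. Let $\iota$ be the maximally mixed state on $5n$ qubits.

\begin{theorem}\label{thm:hard}
With probability $1$ over $\cO$, the following holds for all sufficiently large $n$. Let $n\le S\le2^{n/200}$, let $\cA$ be a circuit of size at most $S$ that takes $t$ copies and has classical output, and let $F$ be any function. There is a set $K\subseteq\bit^n$ with $|K|\ge2^n/S^{51}$ such that:
\begin{enumerate}
\item $\TD(\rho_x,\rho_y)\ge1-2^{-n}$ for all distinct $x,y\in K$;
\item $\SD\big(\cA^{\cO,F}(\rho_x^{\otimes t}),\cA^{\cO,F}(\iota^{\otimes t})\big)\le2^{-n/30}$ for all $x\in K$.
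\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:hard}
In the setting of Theorem~\ref{thm:hard}, and for any representation of hypotheses, there is a key on which $\cA^{\cO,F}$ achieves trace distance at most $1/3$ with probability at most $2^{1-n/30}$. On a uniformly random key it fails with probability at least $S^{-51}/2$.
\end{corollary}
\begin{proof}
A hypothesis is within $1/3$ of $\rho_x$ for at most one $x\in K$. By the second item, the success probability averaged over $K$ is at most $1/|K|+2^{-n/30}\le2^{1-n/30}$. Both claims follow.
\end{proof}

\begin{remark}
The family has rank at most $2^n$. Using it with parameter $\lfloor\log_2r\rfloor$ gives the rank lower bound in Table~\ref{table}. So the polynomial dependence on $r$ and on $1/\delta$ in Theorem~\ref{thm:easy} is necessary relative to $\cO$.
\end{remark}

The next lemma is where large rank enters. We prove it in Section~\ref{sec:blind}. Write $a_+=\max\{a,0\}$.

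\begin{lemma}\label{lem:blind}
For a nonzero positive semidefinite operator $E$ on $t$ copies, define
\[
g_E(f)=\left(1-\frac{\Tr(E\,\rho[f]^{\otimes t})}{\Tr(E\,\iota^{\otimes t})}\right)_+\in[0,1].
\]
For uniformly random $f$, we have $\E\,g_E(f)\le2t\cdot2^{-n/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a large $n$, and first let $S$ be a power of two with $n\le S\le2\cdot2^{n/200}$. Let $j$ be the largest index with $s_j<S$. A circuit of size $S$ cannot query a level above $j$. Condition on $\cD_j$, and write $W=W_j$, $H=H_j$, and $\lambda=\lambda_j\ge S^{-50}$. By $(*)$, the accessible part of $\cO$ is $W(H)$, each of its bits is $S^8$-stable, and $H\sim\Poi(\lambda)$.

For a pair $(\cA,F)$ and a record $z\in\Omega_n$, put
\[
d_z=\SD\big(\cA^{W(H),F}(\rho[z]^{\otimes t}),\cA^{W(H),F}(\iota^{\otimes t})\big).
\]
Only finitely many pairs behave differently. Choose $(\cA,F)$, as a function of $H$, to maximize $D=\sum_{z\in H\cap\Omega_n}d_z$. We will show that
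\begin{equation}\label{eq:goal}
\E D\le\lambda2^n\cdot2^{-n/10}.
\end{equation}

\paragraph{Deleting a few records.}
Let $p=2^{-n/2}$. Write $H=H'\cup Y$ with independent $H'\sim\Poi((1-p)\lambda)$ and $Y\sim\Poi(p\lambda)$. Put $Z=Y\cap\Omega_n$ and
\[
m=p\lambda2^n\ge S^{-50}2^{n/2}\ge1 .
\]
Then $\E|Z|\le m$ and $\E|Z|^2\le2m^2$. Since each $d_z$ is determined by $H$, inequality~\eqref{eq:split} gives
\begin{equation}\label{eq:sample}
p\,\E D\le\E\sum_{z\in Z}d_z .
\end{equation}

Call a string \emph{changed} if $W(H)$ and $W(H')$ differ on it. Let $\beta$ be the mass of changed strings in the query distribution of $\cA^{W(H),F}(\iota^{\otimes t})$. Here and below, query distributions refer to $\cO$-gates. This distribution is determined by $H$. A string can change only if one of its at most $S^8$ selected records is absent from $H'$. By~\eqref{eq:split},
\begin{equation}\label{eq:beta}
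\E\beta\le S^8p .
\end{equation}

Now run the same $\cA$ with the same $F$, but with oracle $W(H')$. Compare the inputs $\rho[z]^{\otimes t}$ and $\iota^{\otimes t}$. Let $\Delta_z$ be the larger of two statistical distances: that between the output distributions and that between the query distributions.

By Lemma~\ref{lem:bbbv}, with oracle $W(H')$ and input $\iota^{\otimes t}$, changed strings have mass at most $\beta+2S\sqrt\beta\le3S\sqrt\beta$. On input $\rho[z]^{\otimes t}$ their mass is therefore at most $3S\sqrt\beta+\Delta_z$. Change the oracle, then the input, and then change the oracle back. This gives
\begin{equation}\label{eq:three}
d_z\le2S\sqrt\beta+\Delta_z+2S\sqrt{3S\sqrt\beta+\Delta_z}\le6S^2\beta^{1/4}+3S\sqrt{\Delta_z}.
\end{equation}

\paragraph{Bounding all circuits and all functions at once.}
The pair $(\cA,F)$ may depend on $Z$, so we cannot apply Lemma~\ref{lem:blind} to it directly. Condition on $H'$. For any circuit of size at most $S$, consider the two experiments that sample its output and its query distribution with oracle $W(H')$. A \emph{path} lists the classical queries made, the answers supplied, and the result of the experiment.

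Each path has a positive semidefinite operator $E$ such that, when those answers are supplied, its probability on input $\xi$ is $\Tr(E\xi)$. This operator does not depend on $F$ or on $Z$. For a given $F$, the paths consistent with $F$ form a POVM. Over all circuits and both experiments there are at most $\exp(S^3)$ paths. Put
\[
\Gamma=\max_E\sum_{(x,f)\in Z}g_E(f),
\]
where $E$ ranges over their nonzero operators. Each record of $\Omega_n$ lies in $Z$ independently with probability at most $m/|\Omega_n|$. By Jensen's inequality,~\eqref{eq:mgf}, and Lemma~\ref{lem:blind},
\begin{equation}\label{eq:gamma}
\E\Gamma\le\ln\E\exp(\Gamma)\le S^3+4mS2^{-n/2}\le5mS^{53}2^{-n/2}.
\end{equation}
For a POVM $\{E\}$, the statistical distance between its outcomes on $\iota^{\otimes t}$ and on $\rho[f]^{\otimes t}$ equals $\sum_E\Tr(E\iota^{\otimes t})g_E(f)$. The weights sum to one. Hence $\sum_{z\in Z}\Delta_z\le2\Gamma$ for every pair $(\cA,F)$, including the chosen one.

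Sum~\eqref{eq:three} over $Z$. By the Cauchy--Schwarz inequality,~\eqref{eq:beta}, and~\eqref{eq:gamma},
\begin{align*}
\E\sum_{z\in Z}d_z
&\le6S^2(\E|Z|^2)^{1/2}(\E\beta)^{1/4}+3S\,(2\,\E|Z|\cdot\E\Gamma)^{1/2}\\
&\le m\big(12S^42^{-n/8}+10S^{28}2^{-n/4}\big)\le m\,2^{-n/10}
\end{align*}
for large $n$, because $S\le2\cdot2^{n/200}$. Together with~\eqref{eq:sample}, this proves~\eqref{eq:goal}.

\paragraph{From records to keys.}
We now remove the conditioning. By Markov's inequality, $D\le\lambda2^n2^{-n/15}$ except with probability $2^{-n/30}$. In that case every pair $(\cA,F)$ has at most $\lambda2^n2^{-n/30}$ records $z\in H\cap\Omega_n$ with $d_z>2^{-n/30}$.

Call a key \emph{hidden} if it has a record in $H$ and none in $R_1\cup\dots\cup R_j$. Keys are hidden independently, each with probability at least $e^{-1}(1-e^{-\lambda})\ge\lambda/6$. By a Chernoff bound, at least $\lambda2^n/12$ keys are hidden, except with probability $\exp(-\lambda2^n/48)$. For a hidden key $x$, we have $\rho_x=\rho[z]$ for a record $z\in H$ with key $x$. So for every pair $(\cA,F)$, at least $\lambda2^n/13$ hidden keys satisfy the second item. Let $K$ be this set.

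For the first item, let $\Pi_z$ project onto the support of $\rho[z]$, which has dimension at most $2^n$. For independent uniform $z,z'\in\Omega_n$, we have $\E\Tr(\Pi_z\rho[z'])\le2^{-4n}$. This overlap therefore exceeds $2^{-n}$ with probability at most $2^{-3n}$. The expected number of ordered pairs of distinct records in $H_0\cap\Omega_n$ with such an overlap is at most $2^{2n}2^{-3n}=2^{-n}$. If there is no such pair, the first item holds.

Finally, take a union bound over the at most $n$ powers of two. The failure probabilities are summable in $n$, so the Borel--Cantelli lemma applies. For general $S$, round up to a power of two. This gives $|K|\ge2^n(2S)^{-50}/13\ge2^n/S^{51}$ for large $n$.
\end{proof}

\subsection{Measuring a Random State of Large Rank}\label{sec:blind}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Put $B=2^n$ and normalize so that $\Tr(E\iota^{\otimes t})=1$. We may assume $2t^2\le B$, since otherwise the bound exceeds one. For a tuple $\mathbf a$ of $t$ distinct indices, let
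\[
X_{\mathbf a}=\Tr\Big(E\bigotimes_{i=1}^t\ket{\phi_{f,a_i}}\bra{\phi_{f,a_i}}\Big),
\]
and let $X$ be the average of $X_{\mathbf a}$ over these tuples. The phase states are independent, and each has mean density matrix $\iota$. Hence $\E X=1$. A uniform tuple has a repeated index with probability at most $t^2/(2B)$, so
\[
g_E(f)\le\frac{t^2}{2B}+(1-X)_+ .
\]

For independent uniform signs $\varepsilon_u$ and vectors $b_u$ in a Hilbert space, direct expansion gives
\begin{equation}\label{eq:fourth}
\E\Big\|\sum_u\varepsilon_ub_u\Big\|^4\le3\Big(\sum_u\|b_u\|^2\Big)^2 .
\end{equation}
Suppose $\mathbf a$ and $\mathbf a'$ have $c$ indices in common, and condition on those $c$ phase states. Then $X_{\mathbf a}$ and $X_{\mathbf a'}$ are independent. Each conditional expectation has mean one and is a positive semidefinite quadratic form in the tensor product of the $c$ states. Applying~\eqref{eq:fourth} to one factor at a time bounds its second moment by $3^c$. By the Cauchy--Schwarz inequality, $\E[X_{\mathbf a}X_{\mathbf a'}]\le3^c$.

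For two independent uniform tuples of distinct indices, $\E\binom ci\le\binom ti(t/B)^i$. Therefore
\[
\E X^2\le\E\,3^c=\sum_i2^i\,\E\binom ci\le\Big(1+\frac{2t}B\Big)^t\le1+\frac{4t^2}B .
\]
It follows that $\E(1-X)_+=\frac12\E|X-1|\le t/\sqrt B$. Since $t^2/(2B)\le t/\sqrt B$, the lemma follows.
\end{proof}

\end{document}
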